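\documentclass[a4paper,10pt]{article}
\usepackage[textwidth=16cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\bm{x}}
\newcommand{\tx}{\tilde{\bm{x}}}
\newcommand{\cx}{\check{\bm{x}}}
\newcommand{\hx}{\hat{\bm{x}}}
\newcommand{\xs}{\bm{x}^\star}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vm}{\bm{m}}
\newcommand{\cm}{\check{\bm{m}}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\eps}{\bm{\epsilon}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
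\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Optimal Block Proximal Method\\
for Distributed Stochastic Optimization over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonsmooth stochastic convex optimization over a directed network whose
agents wake up at random and, when awake, broadcast one of the $B$ blocks of a
vector. Farina and Notarstefano proposed the Distributed Block Proximal Method
for this set-up. For constant stepsizes, their error bound has a residual that
grows with $B$ and with the consensus time of the network. We give a single-loop
method, with the same communication and oracle cost, whose residual depends on
neither. Each agent picks its own stepsizes, and the Bregman divergences need
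not be separately convex. After $T$ iterations, the normalized error of the
running averages is $O\big(1/\sqrt{pT}+B/(p\rho T)\big)$, where $p$ is the
probability of being awake and $\rho$ is the spectral gap. Both terms are shown
to be optimal among zero-respecting methods with randomly drawn blocks. We also
find the best possible rate of the original method on every network. It is
$\Theta\big(\sqrt{BH/(pT)}\big)$, where $H$ is a mean hitting time, and the
lower bound holds for every stepsize rule. A two-agent example shows, moreover,
that the original guarantees fail when the agents use different stepsizes.
\end{abstract}

\section{Introduction}
When a decision vector is too long to fit in one message, the agents of a
network have to exchange it piece by piece. This paper asks how much that
restriction costs. We consider $N$ agents that cooperate to solve
\begin{equation}\label{pb}
  \min_{x\in X}\ f(x)=\sum_{i=1}^N f_i(x),\qquad f_i(x)=\E[h_i(x;\xi_i)],
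\end{equation}
where the functions $h_i(\cdot;\xi_i)$ are convex and possibly nonsmooth, and
$x$ is split into $B$ blocks. We adopt the model of Farina and
Notarstefano~\cite{FN}. The graph is directed and has doubly stochastic weights.
Agents wake up at random, and an awake agent evaluates one stochastic
subgradient and broadcasts one random block. Below, $\rho$ is the spectral gap
of the network and $T$ is the number of iterations. Three lines of earlier work
bear on the question.

\emph{Block-wise and compressed algorithms}: The Distributed Block Proximal
(DBP) Method of~\cite{FN} combines consensus with the stochastic block mirror
descent of~\cite{DL}. For constant stepsizes, \cite[Theorem~2]{FN} bounds its
error by $O(1/T)+S$. The residual $S$ is proportional to the largest stepsize,
to $B$, and to the time constant of a random consensus protocol, which is not
quantified. Strongly convex costs are treated in~\cite{FN2}, a block gradient
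tracking scheme in~\cite{NSSN}, and a related block method with an
$O(1/\sqrt T)$ rate in~\cite{YH}. Sending a random block is also a form of
compression~\cite{KSJ}. On synchronous undirected networks, the nearly optimal
regret bound of~\cite{Yang} corresponds to an error of order
$\sqrt{B}\rho^{-1/4}/\sqrt T$, up to logarithms.

\emph{Consensus-based subgradient algorithms}: With whole vectors, the method
of~\cite{NO} and its relatives have error bounds of order $1/\sqrt{\rho T}$, up
to logarithms~\cite{DAW,NOR}. Last iterates are studied in~\cite{Wu}.
Olshevsky~\cite{Ols} showed that the network eventually drops out of the bound
for stepsizes that give a slower rate, and that it need not do so for the
stepsize $1/\sqrt t$. Unequal stepsizes are known to bias such methods, and
gradient tracking removes the bias for smooth costs~\cite{Xu}.

\emph{Optimal algorithms for nonsmooth problems}: Methods with inner loops
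confine the network to a term of order $1/T$. On undirected graphs they reach
$1/\sqrt T+1/(\sqrt\rho\,T)$~\cite{Sca,LLZ}, and an asynchronous version is given
in~\cite{LZ}. For nonsymmetric, possibly time-varying weights, Kovalev et
al.~\cite{Kov} obtain $1/\sqrt T+1/(\rho T)$ on deterministic unconstrained
problems. All these methods exchange whole vectors. In a synchronized network
they could spread each exchange over $B$ iterations, which suggests what rate to
aim for. Their guarantees, however, do not cover the model of~\cite{FN}.

\vspace{1ex}
We propose the Integral Block Proximal Method, which replaces the averaging step
of~\cite{FN} by a feedback term. It has no inner loops, and no agent waits for
another. With constant local stepsizes $\alpha_i$, the running average of every
agent has error at most $Q/T+\sum_i\alpha_iG_i^2/\sigma$
(Theorem~\ref{thm:constant}). Here $G_i$ bounds the subgradients of agent $i$,
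and $\sigma$ is the modulus of the distance generating functions. Thus the
residual does not involve the blocks, the graph or the probabilities. If
$G_i=G_0$, agents are awake with probability $p$, blocks are uniform and $R$
bounds the initial distance to a solution, suitable parameters give a mean error
over the agents of
\begin{equation}\label{eq:headline}
  O\left(NG_0R\left(\frac1{\sqrt{pT}}+\frac{B}{p\rho T}\right)\right).
\end{equation}
To our knowledge, this is the first bound in the model of~\cite{FN} whose leading
term is free of $B$ and $\rho$. For $B=p=1$ and a fixed graph, it extends the
rate of~\cite{Kov} to stochastic, constrained and Bregman settings.

Two further results put~\eqref{eq:headline} in perspective. First, it is optimal
jointly in $T$, $B$, $p$ and $\rho$ among zero-respecting methods with random
blocks (Theorem~\ref{thm:minimax}). Second, the DBP Method cannot attain it. On
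every network, the best rate of that method over all stepsize rules is of order
$NG_0R\sqrt{BH/(pT)}$, where $H$ is a mean hitting time
(Theorems~\ref{thm:dbp_upper} and~\ref{thm:dbp_lower}). At high accuracy, the new
method therefore saves a factor of order $BH$ in iterations and messages.

\vspace{1ex}
Section~\ref{sec:setup} fixes the set-up. Section~\ref{sec:alg} describes the
method, and Section~\ref{sec:special} lists some of its instances. The
convergence proofs are in Section~\ref{sec:analysis}. The lower bounds and the
results on the DBP Method are in Section~\ref{sec:examples}, and
Section~\ref{sec:concl} concludes.

\section{Set-up and preliminaries}\label{sec:setup}
\subsection{Notation and definitions}
Block $\ell$ of $x_i\in\R^n$ is written $x_{i,\ell}$. Superscripts $t$ and $T$ on
variables are iteration indices. Bold letters stack one vector per agent, as in
$\x=(x_1,\dots,x_N)$, and $N\times N$ matrices act on the agent index. The norm
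is Euclidean, and $\|\x\|_A^2=\ip{\x}{A\x}$. The projector onto the disagreement
subspace is $P=I-\frac1N\bm1\bm1^\top$. A \emph{mask} is a random diagonal
operator that multiplies each block of each agent by $0$ or $1$.

\subsection{Distributed stochastic optimization set-up}
The next three assumptions follow~\cite{FN}, with one extra coin toss per agent.

\begin{assumption}[Problem structure]\label{as:problem}\hspace{1ex}
\begin{enumerate}[label=(\Alph*)]
\item $X=X_1\times\dots\times X_B$ with each $X_\ell$ closed and convex,
  and~\eqref{pb} has a solution $x^\star$.
\item Each $f_i:\R^n\to\R$ is convex. Agent $i$ can evaluate a vector
  $g_i(x;\xi_i)$ with $\E[g_i(x;\xi_i)]\in\partial f_i(x)$ and
  $\E\|g_i(x;\xi_i)\|^2\le G_i^2$ for all $x$.
\end{enumerate}
\end{assumption}
In particular, $f_i$ is $G_i$-Lipschitz. We set $G=\sum_iG_i$,
$\bar G=\sum_iG_i^2$, $f^\star=f(x^\star)$, $\xs=(x^\star,\dots,x^\star)$ and
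$F(\x)=\sum_if_i(x_i)$.

\begin{assumption}[Communication structure]\label{as:graph}
The directed graph has $N\ge2$ nodes and is strongly connected. The matrix
$W=[w_{ij}]$ is nonnegative and doubly stochastic. For $i\neq j$, $w_{ij}>0$
exactly when $j$ is an in-neighbor of $i$.
\end{assumption}
Let $L=I-W$, and define the spectral gap
\[
  \rho=\min\{\ip{z}{Lz}: z\in\R^N,\ \bm1^\top z=0,\ \|z\|=1\}.
\]
Since $\ip{z}{Lz}=\frac12\sum_{i,j}w_{ij}(z_i-z_j)^2$, we have $0<\rho\le2$.

Block $\ell$ carries a continuously differentiable, $\sigma$-strongly convex
function $\omega_\ell:X_\ell\to\R$. Its Bregman divergence and proximal mapping
are
\[
 \nu_\ell(a,b)=\omega_\ell(b)-\omega_\ell(a)-\ip{\nabla\omega_\ell(a)}{b-a},\qquad
 \prox_\ell(a,b,c)=\arg\min_{w\in X_\ell}\Big\{\ip bw+\tfrac1c\nu_\ell(a,w)\Big\}.
\]
We write $\nu(x,y)=\sum_\ell\nu_\ell(x_\ell,y_\ell)$. The \emph{Euclidean case} is
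$\omega_\ell=\frac12\|\cdot\|^2$, with $\sigma=1$.

\begin{assumption}[Random variables]\label{as:random}
At iteration $t$, agent $i$ draws a status $s_i^t\in\{0,1\}$, equal to $1$
(awake) with probability $p_i>0$, a block $\ell_i^t$, equal to $\ell$ with
probability $p_{i,\ell}>0$, a fair coin $c_i^t\in\{0,1\}$, and a sample
$\xi_i^t$. All draws are independent of each other and of $\x^0\in X^N$.
Moreover, $\E[\nu(x_i^0,x^\star)]<\infty$ for all $i$.
\end{assumption}
Let $\pi_{i,\ell}=p_ip_{i,\ell}$, let $\Pi$ be the diagonal operator with these
entries, and let $\pi=\min_{i,\ell}\pi_{i,\ell}$. We denote by $\E_t$ the
expectation conditioned on $\x^0$, on all draws before iteration $t$, and on the
samples $\xi_1^t,\dots,\xi_N^t$. Running averages are written
$\hat x_i^T=\frac1T\sum_{t<T}x_i^t$, where sums over $t$ start at $0$.

In this notation, the DBP Method of~\cite{FN} is
\begin{equation}\label{eq:dbp}
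  \bm y^t=W\x^t,\qquad
  x_{i,\ell}^{t+1}=\begin{cases}
  \prox_\ell\big(y_{i,\ell}^t,g_{i,\ell}(y_i^t;\xi_i^t),\alpha_i^t\big),
   &\text{if } s_i^t=1 \text{ and } \ell=\ell_i^t,\\
  x_{i,\ell}^t,&\text{otherwise.}\end{cases}
\end{equation}
Its analysis also requires each $\nu_\ell(\cdot,b)$ to be convex. Our method does
not need this.

\subsection{Preliminary results}
We use three standard facts.

\begin{lemma}\label{lem:prox}
Let $a,w\in X_\ell$, $c>0$ and $a^+=\prox_\ell(a,b,c)$. Then
$\|a^+-a\|\le c\|b\|/\sigma$ and
\[
 c\ip{b}{a^+-w}\le\nu_\ell(a,w)-\nu_\ell(a^+,w)-\tfrac\sigma2\|a^+-a\|^2 .
\]
\end{lemma}
\begin{proof}
Optimality of $a^+$ gives
$c\ip b{a^+-w}\le\ip{\nabla\omega_\ell(a^+)-\nabla\omega_\ell(a)}{w-a^+}$. The
right side equals $\nu_\ell(a,w)-\nu_\ell(a^+,w)-\nu_\ell(a,a^+)$, so the second
claim follows from strong convexity. Taking $w=a$ gives the first.
\end{proof}

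\begin{lemma}\label{lem:L}
For every $\vz$, $\|W\vz\|\le\|\vz\|$, $\|L\vz\|^2\le2\ip{\vz}{L\vz}$ and
$\rho\|P\vz\|^2\le\ip{\vz}{L\vz}$.
\end{lemma}
\begin{proof}
The first bound follows from Jensen's inequality and double stochasticity.
Expanding $\|\vz-L\vz\|^2\le\|\vz\|^2$ gives the second. The third holds because
$L=PLP$.
\end{proof}

\begin{lemma}[Grothendieck's inequality, see~\cite{Kri}]\label{lem:groth}
Let $A$ be a real matrix with $\sum_i|\sum_kA_{ik}v_k|\le c$ for all scalars
$v_k\in[-1,1]$. Then $\sum_i\|\sum_kA_{ik}v_k\|\le1.8\,c\max_k\|v_k\|$ for all
vectors $v_k$ of a real Hilbert space.
\end{lemma}

\section{Integral Block Proximal Method}\label{sec:alg}
Agent $i$ keeps an estimate $x_i^t$ and two auxiliary vectors $m_i^t$ and
$u_i^t$. It also keeps \emph{public copies} $\check x_i^t$ and $\check m_i^t$ of
$x_i^t$ and $m_i^t$, which its out-neighbors can reconstruct. An awake agent does
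two things:
\begin{enumerate}[label=(\roman*)]
\item it takes a proximal step from $x_i^t$ along its stochastic subgradient plus
  a feedback term $\phi_i^t$;
\item it refreshes block $\ell_i^t$ of one public copy, chosen by the coin, and
  broadcasts that block.
\end{enumerate}
The proximal step acts on a set $\mathcal B_i^t$ of blocks. This set contains
$\ell_i^t$ and is determined from it by a fixed local rule. Let $\kappa_{i,\ell}$
be the probability that $s_i^t=1$ and $\ell\in\mathcal B_i^t$, so that
$\kappa_{i,\ell}\ge\pi_{i,\ell}$. Let $K$ be the diagonal operator with these
entries. Algorithm~\ref{alg} gives the pseudocode.

\begin{algorithm}[ht]
\caption{Integral Block Proximal Method (agent $i$)}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} $\check x_i^0=x_i^0$, known to the out-neighbors;
  $m_i^0=\check m_i^0=u_i^0=0$
\State \textbf{Evolution:} for $t=0,1,\dots$
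\State \textsc{Compute}
  $d_i^t=\sum_jw_{ij}(\check x_i^t+\check m_i^t-\check x_j^t-\check m_j^t)$ and
  $\phi_i^t=\beta\big(36(x_i^t-\check x_i^t)+d_i^t+\theta u_i^t\big)$
\State \textsc{Set}, unless overwritten below, $x_i^{t+1}=x_i^t$,
  $\check x_i^{t+1}=\check x_i^t$,
  $\check m_i^{t+1}=\check m_i^t+\theta\check x_i^t$
\If{$s_i^t=1$}
  \State \textsc{Update}
  $x_{i,\ell}^{t+1}=\prox_\ell\big(x_{i,\ell}^t,\;
   g_{i,\ell}(x_i^t;\xi_i^t)+\phi_{i,\ell}^t,\;\alpha_i^t\big)$
  for $\ell\in\mathcal B_i^t$
  \If{$c_i^t=0$}
    \State \textsc{Set and broadcast} $\check x_{i,\ell}^{t+1}=x_{i,\ell}^t$
      for $\ell=\ell_i^t$
  \Else
    \State \textsc{Set and broadcast}
      $\check m_{i,\ell}^{t+1}=m_{i,\ell}^t+\theta\check x_{i,\ell}^t$
      for $\ell=\ell_i^t$
  \EndIf
\EndIf
\State \textsc{Compute}
  $v_{i,\ell}^t=x_{i,\ell}^t+(x_{i,\ell}^{t+1}-x_{i,\ell}^t)/\kappa_{i,\ell}$
  for all $\ell$
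\State \textsc{Update} $m_i^{t+1}=m_i^t+\theta v_i^t-\gamma d_i^t$ and
  $u_i^{t+1}=u_i^t+d_i^t$
\end{algorithmic}
\end{algorithm}

The gains $\beta,\gamma,\theta$ are common to the agents. The stepsizes and the
probabilities are local.

\begin{assumption}[Gains and stepsizes]\label{as:gains}
We have $\beta>0$, $0<\gamma\le\pi/100$ and $\theta=\lambda\gamma$ with
$0<\lambda\le\rho/8$. The stepsizes are deterministic and satisfy
$0<\alpha_i^t\le\sigma/(180\beta)$.
\end{assumption}
It follows that $\lambda\le1/4$ and $\theta\le\gamma/4\le\pi/400$.

An idle agent only has to record the blocks it receives and their arrival times.
Between two such events, or updates of its own, its variables are polynomials in
$t$ of degree at most two. They can be advanced in closed form when it wakes up.

For the analysis, let $\tx^t$ be the result of applying the proximal step to
every block of every agent, that is,
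$\tilde x_{i,\ell}^t=\prox_\ell(x_{i,\ell}^t,g_{i,\ell}(x_i^t;\xi_i^t)+\phi_{i,\ell}^t,\alpha_i^t)$.

\begin{lemma}\label{lem:compact}
Let Assumptions~\ref{as:graph} and~\ref{as:random} hold. Then the out-neighbors
of agent $i$ know $\check x_i^t$ and $\check m_i^t$ for all $t$. There are masks
$C^t,D_x^t,D_m^t$ with $\E_t[C^t]=K$ and $\E_t[D_x^t]=\E_t[D_m^t]=\Pi/2$ such that
\begin{align*}
 \x^{t+1}&=\x^t+C^t(\tx^t-\x^t), & \cx^{t+1}&=\cx^t+D_x^t(\x^t-\cx^t),\\
 \vd^t&=L(\cx^t+\cm^t), & \cm^{t+1}&=\cm^t+D_m^t(\vm^t-\cm^t)+\theta\cx^t .
\end{align*}
Moreover, $P\vd^t=\vd^t$ and $P\vu^t=\vu^t$.
\end{lemma}
\begin{proof}
Each block of a public copy is either broadcast or computed from the public
copies of the previous iteration. This gives the first claim by induction. The
masks indicate the blocks affected by the three assignments of an awake agent.
The last claim follows from $PL=L$ and $\vu^0=0$.
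\end{proof}

\begin{remark}
The method is built from known components. Proportional-integral feedback of the
disagreement goes back to~\cite{WE}, and it can be unstable on directed
graphs~\cite{GC}. The variable $m_i$ runs a dynamic average consensus~\cite{Kia}
on the accumulated estimates, and public copies are used as in~\cite{KSJ}. The
pull of $x_i$ toward $\check x_i$ plays the role of the proximal center
in~\cite{LLZ}. The extrapolation $v_i$ comes from randomized primal-dual
methods~\cite{CERS}, and the proof is a passivity argument in the spirit
of~\cite{Hat}. The new step is to feed back the disagreement of $x_i+m_i$ in place
of that of $x_i$. By Lemma~\ref{lem:storage}, this gives the feedback a storage
function although $L$ is not symmetric.
\end{remark}

\section{Special instances}\label{sec:special}
\subsection{Full local updates}
For a general nonsmooth cost, the DBP Method evaluates a whole subgradient and
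uses one block of it. The choice $\mathcal B_i^t=\{1,\dots,B\}$ uses all of it, at
the price of $B$ proximal mappings per awakening. Then $\kappa_{i,\ell}=p_i$, and
still only one block is sent. This is the instance that
attains~\eqref{eq:headline}.

\subsection{Single-block updates}
With $\mathcal B_i^t=\{\ell_i^t\}$, an awake agent computes one proximal mapping,
as in~\eqref{eq:dbp}, and $\kappa_{i,\ell}=\pi_{i,\ell}$. This suits smooth or
separable costs, for which one block of a subgradient is cheap. For uniform
blocks the leading term of the rate gains a factor $\sqrt B$, but it remains
independent of the network.

\section{Algorithm analysis}\label{sec:analysis}
We first bound from below the accumulated product of the feedback with
$\tx^t-\xs$. We then insert this bound in the usual mirror descent inequality.
Assumptions~\ref{as:problem}--\ref{as:gains} are in force throughout the section.

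Define the full step, the errors of the two copies and the sampling noise by
\[
 \vq^t=\tx^t-\x^t,\qquad \va^t=\x^t-\cx^t,\qquad \vb^t=\vm^t-\cm^t,\qquad
 \eps^t=\vv^t-\tx^t=(K^{-1}C^t-I)\vq^t .
\]
The first three are fixed under $\E_t$. Since $\kappa_{i,\ell}\ge\pi$,
\begin{equation}\label{eq:noise}
 \E_t[\eps^t]=0,\qquad \E_t\|\eps^t\|^2\le\|\vq^t\|^2/\pi .
\end{equation}
By Lemma~\ref{lem:prox} and induction, all these vectors are square integrable
and $\nu(x_i^t,x^\star)$ is integrable. Inside proofs we often omit the
superscript $t$.

\subsection{Dynamic consensus with outdated blocks}
We begin with the error in the public copy of $\vm$.

\begin{lemma}\label{lem:stale}
For every $T\ge1$,
\[
 \sum_{t<T}\E\|\vb^t\|^2\le\frac1{40}\sum_{t<T}
 \E\big[\|\va^t\|^2+\|\vq^t\|^2+\|\vd^t\|^2\big].
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:compact}, $\vb^{t+1}=(I-D_m)\vb+\theta\eps+\vr$, where
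$\vr=\theta(\va+\vq)-\gamma\vd$. We use~\eqref{eq:noise} together with
$-2\theta\ip{D_m\vb}{\eps}\le\frac12\|D_m\vb\|^2+2\theta^2\|\eps\|^2$ to get
\[
 \E_t\|(I-D_m)\vb+\theta\eps\|^2
 \le\|\vb\|^2-\tfrac12\E_t\|D_m\vb\|^2+3\theta^2\E_t\|\eps\|^2
 \le\Big(1-\frac\pi4\Big)\|\vb\|^2+\frac{3\theta^2}{\pi}\|\vq\|^2 .
\]
The vector $\vr$ is fixed under $\E_t$. Adding it contributes
$2\ip{(I-\Pi/2)\vb}{\vr}+\|\vr\|^2\le\frac\pi8\|\vb\|^2+\frac9\pi\|\vr\|^2$. Since
$\theta\le\gamma$, we have $\|\vr\|^2\le3\gamma^2(\|\va\|^2+\|\vq\|^2+\|\vd\|^2)$,
and so
\[
 \E_t\|\vb^{t+1}\|^2\le\Big(1-\frac\pi8\Big)\|\vb\|^2
 +\frac{30\gamma^2}{\pi}\big(\|\va\|^2+\|\vq\|^2+\|\vd\|^2\big).
\]
Take expectations and sum over $t$. The claim follows from $\vb^0=0$ and
$240\gamma^2/\pi^2\le1/40$.
\end{proof}

The central estimate concerns the storage function
\begin{equation}\label{eq:J}
 J^t=\frac1{2\gamma}\Big(\|P\vm^t\|^2+\|P\vm^t+\gamma\vu^t\|^2\Big).
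\end{equation}

\begin{lemma}\label{lem:storage}
For every $t$,
\[
 \ip{\vd^t+\theta\vu^t}{\tx^t}\ge\E_t[J^{t+1}]-J^t+\tfrac15\|\vd^t\|^2
 +\tfrac\lambda4\|P\x^t\|^2-8\big(\|\va^t\|^2+\|\vb^t\|^2+\|\vq^t\|^2\big).
\]
\end{lemma}
\begin{proof}
The two vectors in~\eqref{eq:J} have increments $\theta P\vv-\gamma\vd$ and
$\theta P\vv$. Expanding the squares and using $\theta=\lambda\gamma$,
\[
 J^{t+1}-J^t=2\lambda\ip{P\vm}{\vv}-\ip{\vm}{\vd}+\theta\ip{\vu}{\vv}
 +\frac{\|\theta P\vv-\gamma\vd\|^2+\theta^2\|P\vv\|^2}{2\gamma}.
\]
The fraction is at most $\gamma\|\vd\|^2+\frac32\theta\lambda\|P\vv\|^2$.
By~\eqref{eq:noise}, $\E_t[\vv]=\tx$ and
$\E_t\|P\vv\|^2\le\|P\tx\|^2+\|\vq\|^2/\pi$. Also,
$2\ip{P\vm}{\tx}\le\|P(\tx+\vm)\|^2-\|P\tx\|^2$. Hence
\begin{align}
 \ip{\vd+\theta\vu}{\tx}\ge{}&\E_t[J^{t+1}]-J^t-\gamma\|\vd\|^2
 +\Big[\ip{\vd}{\tx+\vm}-\lambda\|P(\tx+\vm)\|^2\Big]\nonumber\\
 &+\Big[\lambda\big(1-\tfrac32\theta\big)\|P\tx\|^2
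   -\tfrac{3\theta\lambda}{2\pi}\|\vq\|^2\Big].\label{eq:brackets}
\end{align}
Let $\vz=\cx+\cm$ and $\ve=\va+\vb+\vq$. Then $\vd=L\vz$ and $\tx+\vm=\vz+\ve$. By
Lemma~\ref{lem:L} and $\lambda\le\rho/8\le1/4$,
\[
 \lambda\|P(\vz+\ve)\|^2\le\tfrac14\ip{\vz}{L\vz}+\tfrac12\|\ve\|^2,\qquad
 \tfrac34\ip{\vz}{L\vz}\ge\tfrac38\|\vd\|^2 .
\]
Since $\ip{\vd}{\ve}\ge-\frac18\|\vd\|^2-2\|\ve\|^2$, the first bracket
in~\eqref{eq:brackets} is at least
\[
 \tfrac14\|\vd\|^2-\tfrac52\|\ve\|^2\ge
 \tfrac14\|\vd\|^2-\tfrac{15}2\big(\|\va\|^2+\|\vb\|^2+\|\vq\|^2\big).
\]
Next, $\theta\le\pi/400$ and $\|P\tx\|^2\ge\frac12\|P\x\|^2-\|\vq\|^2$. So the
second bracket is at least
$\frac\lambda2\|P\tx\|^2-\frac18\|\vq\|^2\ge\frac\lambda4\|P\x\|^2-\frac14\|\vq\|^2$.
It remains to note that $\frac14-\gamma\ge\frac15$.
\end{proof}

The pull toward the public copy compensates for the terms in $\va^t$. Let
$Z^t=\|\cx^t-\xs\|_{\Pi^{-1}}^2$, so that $Z^0=\|\x^0-\xs\|^2_{\Pi^{-1}}$.

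\begin{lemma}\label{lem:feedback}
For every $T\ge1$,
\[
 \sum_{t<T}\E\ip{\bm\phi^t}{\tx^t-\xs}\ge
 \beta\,\E\Big[J^T-36Z^0+\sum_{t<T}\Big(\tfrac\lambda4\|P\x^t\|^2-45\|\vq^t\|^2\Big)\Big].
\]
\end{lemma}
\begin{proof}
The vectors $\vd^t$ and $\vu^t$ are orthogonal to $\xs$, and $J^0=0$. So
Lemmas~\ref{lem:stale} and~\ref{lem:storage} give
\begin{equation}\label{eq:PI}
 \sum_{t<T}\E\ip{\vd^t+\theta\vu^t}{\tx^t-\xs}\ge
 \E\Big[J^T+\sum_{t<T}\Big(\tfrac\lambda4\|P\x^t\|^2-9\|\va^t\|^2-9\|\vq^t\|^2\Big)\Big].
\end{equation}
Since $\E_t[D_x]=\Pi/2$,
\[
 \E_t[Z^{t+1}]-Z^t=\tfrac12\|\x-\xs\|^2-\tfrac12\|\cx-\xs\|^2
 =\ip{\va}{\x-\xs}-\tfrac12\|\va\|^2 .
\]
With $\ip{\va}{\vq}\ge-\frac14\|\va\|^2-\|\vq\|^2$, this yields
\[
 \ip{\va}{\tx-\xs}\ge\E_t[Z^{t+1}]-Z^t+\tfrac14\|\va\|^2-\|\vq\|^2 .
\]
Multiply by $36$, take expectations, sum over $t$, and add~\eqref{eq:PI}.
\end{proof}

\subsection{Optimality}
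As in~\cite{DL,FN}, we weight each block by the inverse of its update probability:
\begin{equation}\label{eq:V}
 V_i^t=\sum_{\ell=1}^B\kappa_{i,\ell}^{-1}\,\nu_\ell(x_{i,\ell}^t,x_\ell^\star).
\end{equation}
The first result allows any stepsizes that satisfy Assumption~\ref{as:gains}. It
is stated in terms of
\[
 \mathcal R^T=\sum_{j=1}^N\bigg(\frac{\E[V_j^0]}{\alpha_j^0}
 +\sum_{t=1}^{T-1}\Big(\frac1{\alpha_j^t}-\frac1{\alpha_j^{t-1}}\Big)\E[V_j^t]
 +\frac{G_j^2}{\sigma}\sum_{t<T}\alpha_j^t\bigg)+37\beta\,\E[Z^0].
\]

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:problem}--\ref{as:gains} hold. For every agent $i$ and
every $T\ge1$,
\begin{align}
 \E[f(\hat x_i^T)]-f^\star&\le\frac1T\Big(\mathcal R^T
   +\frac{2G^2}{\beta\gamma\lambda^2}\Big),\label{eq:avg}\\
 \min_{t<T}\E[f(x_i^t)]-f^\star&\le\frac{\mathcal R^T}T
   +\frac{2G^2}{\beta\lambda}.\label{eq:best}
\end{align}
If the left side of~\eqref{eq:avg} is averaged over $i$, then $G^2$ can be
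replaced by $\bar G$.
\end{theorem}
\begin{proof}
Write $g_j=g_j(x_j^t;\xi_j^t)$. By~\eqref{eq:V},
$V_j^t-\E_t[V_j^{t+1}]=\nu(x_j,x^\star)-\nu(\tilde x_j,x^\star)$. Summing
Lemma~\ref{lem:prox} over the blocks thus gives
\[
 \ip{g_j+\phi_j}{\tilde x_j-x^\star}\le
 \frac{V_j^t-\E_t[V_j^{t+1}]}{\alpha_j^t}-\frac{\sigma}{2\alpha_j^t}\|q_j\|^2 .
\]
We have
$-\ip{g_j}{q_j}\le\alpha_j^t\|g_j\|^2/\sigma+\sigma\|q_j\|^2/(4\alpha_j^t)$ and
$\sigma/(4\alpha_j^t)\ge45\beta$. Unbiasedness and convexity give
$\E\ip{g_j}{x_j-x^\star}\ge\E[f_j(x_j)]-f_j(x^\star)$. Summing over $j$,
\[
 \E\Big[F(\x^t)-f^\star+\ip{\bm\phi^t}{\tx^t-\xs}+45\beta\|\vq^t\|^2\Big]
 \le\sum_{j=1}^N\Big(\frac{\E[V_j^t-V_j^{t+1}]}{\alpha_j^t}
   +\frac{\alpha_j^tG_j^2}\sigma\Big).
\]
Now sum over $t<T$, using Lemma~\ref{lem:feedback} on the left and summation by
parts on the right. Strong convexity gives
$\sum_jV_j^T/\alpha_j^{T-1}\ge\beta\|\x^T-\xs\|_{K^{-1}}^2$, so
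\begin{equation}\label{eq:master0}
 \E\Big[\sum_{t<T}\Big(F(\x^t)-f^\star+\frac{\beta\lambda}4\|P\x^t\|^2\Big)
 +\beta\Big(J^T+\|\x^T-\xs\|_{K^{-1}}^2+Z^0\Big)\Big]\le\mathcal R^T .
\end{equation}
The storage function controls the disagreement of the running averages. Indeed,
\[
 P\vm^T+\gamma\vu^T=\theta P\sum_{t<T}\vv^t
 =\theta P\big(T\hx^T+K^{-1}(\x^T-\x^0)\big),
\]
and therefore
\[
 J^T\ge\frac{\gamma\lambda^2}4T^2\|P\hx^T\|^2
   -\frac{\gamma\lambda^2}2\|K^{-1}(\x^T-\x^0)\|^2 .
\]
Since $\gamma\lambda^2\le\pi\le\pi_{i,\ell}\le\kappa_{i,\ell}$, the subtracted
term is at most $\|\x^T-\xs\|^2_{K^{-1}}+Z^0$. Thus~\eqref{eq:master0} implies
\begin{equation}\label{eq:master}
 \E\Big[\sum_{t<T}\Big(F(\x^t)-f^\star+\frac{\beta\lambda}4\|P\x^t\|^2\Big)
 +\frac{\beta\gamma\lambda^2}4T^2\|P\hx^T\|^2\Big]\le\mathcal R^T .
\end{equation}
For any $\x$, we have $f(x_i)\le F(\x)+\sum_jG_j\|x_i-x_j\|$. Moreover,
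$\|x_i-x_j\|\le\sqrt2\|P\x\|$ and $\frac1N\sum_{i,j}\|x_i-x_j\|^2=2\|P\x\|^2$. By
the Cauchy--Schwarz and Young inequalities, for every $c>0$,
\begin{equation}\label{eq:lip}
 f(x_i)\le F(\x)+c\|P\x\|^2+\frac{G^2}{2c},\qquad
 \frac1N\sum_if(x_i)\le F(\x)+c\|P\x\|^2+\frac{\bar G}{2c}.
\end{equation}
Apply~\eqref{eq:lip} to $\hx^T$ with $c=\beta\gamma\lambda^2T/4$. Together with
$TF(\hx^T)\le\sum_{t<T}F(\x^t)$ and~\eqref{eq:master}, this
proves~\eqref{eq:avg} and its averaged form. Applying~\eqref{eq:lip} to each
$\x^t$ with $c=\beta\lambda/4$ proves~\eqref{eq:best}.
\end{proof}

\subsubsection{Constant stepsizes}
We now state the main result, which is the counterpart of~\cite[Theorem~2]{FN}.

\begin{theorem}\label{thm:constant}
Let Assumptions~\ref{as:problem}--\ref{as:gains} hold with $\alpha_j^t=\alpha_j$
for all $j$ and $t$. For every agent $i$ and every $T\ge1$,
\[
 \E[f(\hat x_i^T)]-f^\star\le\frac QT+S,
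\]
where
\[
 Q=\sum_{j=1}^N\frac{\E[V_j^0]}{\alpha_j}+37\beta\,\E[Z^0]
   +\frac{2G^2}{\beta\gamma\lambda^2},\qquad
 S=\frac1\sigma\sum_{j=1}^N\alpha_jG_j^2 .
\]
For the mean error over the agents, $G^2$ can be replaced by $\bar G$.
\end{theorem}
\begin{proof}
This is~\eqref{eq:avg}, since the middle sum in $\mathcal R^T$ vanishes.
\end{proof}

Up to a factor two, $S$ is the sum of the standard mirror descent residuals of
the agents taken one at a time. The residual in~\cite{FN} contains instead a term
of order $a_MMBG^2/(\sigma(1-\mu_M))$. There, $a_M=\max_j\alpha_j$, and the
constants $M$ and $\mu_M$ depend on the graph and on the probabilities.

The criterion used in~\cite{FN} is the left side of~\eqref{eq:best}. For it, the
choice $\lambda=\rho/8$ and $\beta=\sigma/(180a_M)$ gives the residual
$S+2880\,a_MG^2/(\sigma\rho)$. This depends on the graph, but not on $B$ or on
the probabilities.

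\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:problem}--\ref{as:random} hold. Let $R>0$ satisfy
$\E[\nu(x_j^0,x^\star)]\le\sigma R^2/2$ for all $j$, and let
$\kappa_j=\min_\ell\kappa_{j,\ell}$. Given $T\ge1$, choose
\[
 \gamma=\frac\pi{100},\qquad\lambda=\frac\rho8,\qquad
 \beta=\frac{10}{\rho R}\sqrt{\frac{\bar G}N},\qquad
 \frac\sigma{\alpha_j}=\frac{G_j\sqrt{\kappa_jT}}R+180\beta .
\]
Then
\[
 \frac1N\sum_{i=1}^N\E[f(\hat x_i^T)]-f^\star\le
 \frac32\sum_{j=1}^N\frac{G_jR}{\sqrt{\kappa_jT}}
 +\frac{2550\,R\sqrt{N\bar G}}{\pi\rho T}.
\]
With $G^2$ in place of $\bar G$, both in $\beta$ and in the bound, the same holds
for each single agent.
\end{corollary}
\begin{proof}
Assumption~\ref{as:gains} is satisfied. We have
$\E[V_j^0]\le\sigma R^2/(2\kappa_j)$ and $\E[Z^0]\le NR^2/\pi$. So
Theorem~\ref{thm:constant} bounds the mean error by
\[
 \frac32\sum_j\frac{G_jR}{\sqrt{\kappa_jT}}+\frac{127\beta NR^2}{\pi T}
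 +\frac{12800\,\bar G}{\beta\pi\rho^2T}.
\]
Substituting $\beta$ gives the claim. The argument for a single agent is the same.
\end{proof}
For $p_j=p$, uniform blocks and full local updates, $\kappa_j=p$ and $\pi=p/B$.
This gives~\eqref{eq:headline}.

\begin{remark}
Assumption~\ref{as:gains} requires lower bounds on $\pi$ and $\rho$. If none are
known, take $\beta=1$, $\gamma=\lambda=T^{-1/12}$, and local stepsizes
proportional to $1/\sqrt T$. The assumption then holds for all large $T$, and the
last two terms of $Q$ contribute only $O(T^{-3/4})$ to the error.
\end{remark}

\subsubsection{Diminishing stepsizes}
On a bounded set, convergence is exact even if the stepsizes of different agents
decay at different rates.

\begin{theorem}\label{thm:diminishing}
Let Assumptions~\ref{as:problem}--\ref{as:gains} hold, let $X$ be bounded, and let
each sequence $\{\alpha_j^t\}_{t\ge0}$ be nonincreasing. Set
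$\Omega_j=\max_{x\in X}\sum_\ell\kappa_{j,\ell}^{-1}\nu_\ell(x_\ell,x_\ell^\star)$.
For every agent $i$ and every $T\ge1$,
\[
 \E[f(\hat x_i^T)]-f^\star\le\sum_{j=1}^N\Big(\frac{\Omega_j}{T\alpha_j^{T-1}}
 +\frac{G_j^2}{\sigma T}\sum_{t<T}\alpha_j^t\Big)
 +\frac1T\Big(37\beta\,\E[Z^0]+\frac{2G^2}{\beta\gamma\lambda^2}\Big).
\]
In particular, the error tends to zero if $\alpha_j^t\to0$ and
$t\alpha_j^t\to\infty$ for all $j$.
\end{theorem}
\begin{proof}
The coefficients of $\E[V_j^t]$ in $\mathcal R^T$ are nonnegative and sum to
$1/\alpha_j^{T-1}$. Since $V_j^t\le\Omega_j$, the claim follows
from~\eqref{eq:avg}.
\end{proof}

\section{Worst-case examples}\label{sec:examples}
In this section, $G_0$ is a common bound on the constants $G_i$.

\subsection{Optimality of the rate}
We adapt the notion of a zero-respecting method~\cite{CDHS} to random blocks. Let
$X=\R^n$. Each agent has a set of \emph{known} coordinates, initially empty. Its
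query points and its output vanish outside this set, and they do not depend on
future draws. An awake agent $i$ makes one subgradient query and learns the
support of the answer. It then passes its known coordinates in block $\ell_i^t$
to its out-neighbors, who may use them from the next iteration on. In the
Euclidean case with $\x^0=0$, both Algorithm~\ref{alg} and the DBP Method are of
this type.

Let $N$ be a multiple of $3$, and let $W$ have the nonzero entries
\begin{equation}\label{eq:hardW}
 w_{1j}=\frac1N\quad(1\le j\le N),\qquad
 w_{i,i-1}=\frac{N-i+1}N,\quad w_{ii}=\frac{i-1}N\quad(2\le i\le N).
\end{equation}
The graph is a directed path, together with an edge from every node back to the
first. The matrix is doubly stochastic. We have
$\ip z{Lz}\ge\frac1{2N}\sum_j(z_j-z_1)^2\ge\frac1{2N}\|Pz\|^2$. Testing with the
last coordinate vector gives an upper bound, so that
$1/(2N)\le\rho\le1/(N-1)$.

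\begin{theorem}\label{thm:minimax}
Let $W$ be given by~\eqref{eq:hardW}, let $p_i=p$ and $p_{i,\ell}=1/B$, and let
$T\ge NB/p$. For all $G_0,R>0$ there is a problem satisfying
Assumption~\ref{as:problem}, with exact subgradients and $\|x^\star\|=R$, on which
the outputs $o_i$ of every zero-respecting method after $T$ iterations satisfy
\[
 \frac1N\sum_{i=1}^N\E[f(o_i)]-f^\star\ge
 \frac{NG_0R}{175}\Big(\frac1{\sqrt{pT}}+\frac B{p\rho T}\Big).
\]
\end{theorem}
The two hard costs in the proof are classical~\cite{Nes,AS,Sca}. Random
compression was combined with such chains in~\cite{HCYY}.
\begin{proof}
We build one problem for each term. The costs depend only on the first block,
whose coordinates we call $z_1,z_2,\dots$

\emph{First term.} Let $r=\lceil9pT\rceil+1\le11pT$. Give every agent the cost
$G_0\max\{z_1,\dots,z_r,-R/\sqrt r\}$, and let the oracle return the gradient of
the first maximal entry. The point with $z_1=\dots=z_r=-R/\sqrt r$ is a solution.
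Every point with $z_r=0$ has error at least $NG_0R/\sqrt r$.

Let $k_i$ be the largest index known to agent $i$, or $0$ if there is none. A
query raises $k_i$ by at most one, and each agent has at most two out-neighbors.
So an awake agent $j$ adds at most $3\cdot2^{k_j+1}$ to $\sum_i2^{k_i}$. After $T$
iterations, therefore, $\frac1N\sum_i\E[2^{k_i}]\le e^{6pT}\le2^{r-1}$. By
Markov's inequality, a uniformly chosen agent knows $z_r$ with probability at most
$1/2$. The mean error is thus at least $NG_0R/(7\sqrt{pT})$.

\emph{Second term.} Here $\pi=p/B$. Let $r=\lceil6\pi T/N\rceil\le7\pi T/N$, and
define the constant $z_0=R/\sqrt{2r}$. For $0\le k<2r$, set
$\psi_k=G_0|z_{k+1}-z_k|/\sqrt{2r}$. The first $N/3$ agents have the cost
$\sum_{k\text{ even}}\psi_k$, the last $N/3$ have the cost
$\sum_{k\text{ odd}}\psi_k$, and the others have zero cost. The oracle uses
$\mathrm{sign}(0)=0$. Each coordinate appears at most once in each cost, so
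subgradients have norm at most $G_0$. The point with $z_1=\dots=z_{2r}=z_0$ is a
solution of norm $R$. Every point with $z_{2r}=0$ has error at least
$NG_0R/(6r)$.

The coordinates first become known in increasing order. The coordinate $z_{2j}$ is
first learned by one of the last $N/3$ agents, who must already know $z_{2j-1}$.
Until then, only the first $N/3$ agents can learn $z_{2j-1}$ from a query. The
only in-neighbor of an agent $i\ge2$ is $i-1$. Hence, between the discoveries of
$z_{2j-1}$ and $z_{2j}$, the middle $N/3$ agents must broadcast the first block in
order, at distinct iterations.

Learning $z_{2r}$ therefore requires a fixed list of $rN/3$ broadcasts to occur
in order. At each iteration, the next item of the list occurs with conditional
probability $\pi$. By Markov's inequality, the list is completed within $T$
iterations with probability at most $3\pi T/(rN)\le1/2$. The mean error is thus at
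least
\[
 \frac{NG_0R}{12r}\ge\frac{N^2G_0R}{84\pi T}\ge\frac{NG_0R}{168\pi\rho T}.
\]
Take the harder of the two problems, and use $\max\{a/7,b/168\}\ge(a+b)/175$.
\end{proof}

\subsection{Unequal stepsizes in the Distributed Block Proximal Method}
Theorems 1--3 of~\cite{FN} are stated for local stepsizes, but they do not hold in
that generality. Take two agents that are always awake, $w_{ij}=1/2$, $B=1$,
$X=\R$, and the Euclidean case. Let $f_1(x)=2|x|$ and $f_2(x)=|x-1|$. Then
$x^\star=0$, and $f(x)-f^\star=x$ on $[0,1]$.

Start both agents at $1/2$, and let $\alpha_2^t=2\alpha_1^t$ with
$\alpha_1^t\le1/8$. By induction,~\eqref{eq:dbp} gives
\[
 y_1^t=y_2^t=\tfrac12,\qquad x_1^{t+1}=\tfrac12-2\alpha_1^t,\qquad
 x_2^{t+1}=\tfrac12+2\alpha_1^t .
\]
So the error never falls below $1/4$. This is true both for arbitrarily small
constant stepsizes and for $\alpha_1^t=1/(8t+8)$. The last step in the proof
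of~\cite[Theorem~1]{FN} replaces each stepsize by the smallest one, in a sum whose
terms $f_i(y_i^t)-f_i(x^\star)$ can be negative. That step is harmless when the
stepsizes are equal.

\subsection{The exact rate of the Distributed Block Proximal Method}
For a nonempty set $A$ of agents, let $\tau_i^A$ be the expected time that the
Markov chain with transition matrix $W$ takes to reach $A$ from $i$. Thus
$\tau^A=0$ on $A$, and $(L\tau^A)_i=1$ for $i\notin A$. Define
\[
 H=\max_{|A|\ge N/2}\ \frac1N\sum_{i=1}^N\tau_i^A .
\]
The sum equals $\bm1^\top(L_{A^c})^{-1}\bm1$, where $L_{A^c}$ is the principal
submatrix of $L$ outside $A$. Hence $W$ and $W^\top$ have the same $H$. Since
$\tau_i^A\ge1$ outside $A$, we have $H\ge1/3$. For a maximizing set,
$NH=\ip{\tau^A}{L\tau^A}\ge\rho\|P\tau^A\|^2\ge\rho NH^2$, because $\tau^A$
vanishes on at least half of the agents. So $H\le1/\rho$.

On a ring with equal weights on self-loops and edges, $1/\rho$ has order $N^2$,
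while $H$ has order $N^2$ if the ring is undirected and $N$ if it is directed.
Hitting times of large sets are a familiar measure of mixing~\cite{PS}. It is also
known that time averages of a nonreversible chain can converge faster than $\rho$
suggests~\cite{Cha}.

\begin{theorem}\label{thm:dbp_upper}
Let Assumptions~\ref{as:problem}--\ref{as:random} hold, let each
$\nu_\ell(\cdot,b)$ be convex, and let $X$ have diameter at most $R$. Run the DBP
Method with a common constant stepsize $\alpha$, and define $V_i^t$
by~\eqref{eq:V} with $K=\Pi$. For every $T\ge1$,
\[
 \frac1N\sum_{i=1}^N\E[f(\hat x_i^T)]-f^\star\le
 \frac{\sum_i\E[V_i^0]}{\alpha T}+\frac{46\,\alpha NHG_0^2}\sigma
 +27NG_0R\sqrt{\frac H{\pi T}} .
\]
\end{theorem}
\begin{proof}
Let $L^+$ be the pseudoinverse of $L$, so that $LL^+=L^+L=P$. Take
$v\in[-1,1]^N$ and $z=L^+v$. Then $|(Lz)_i|\le2$ for all $i$. Let $\mu$ be a
median of $z$, and let $A=\{i:z_i\le\mu\}$. The vector $w=z-\mu\bm1-2\tau^A$ is
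nonpositive on $A$ and satisfies $w_i\le(Ww)_i$ outside $A$. By strong
connectivity it cannot have a positive maximum. Hence
$\sum_i(z_i-\mu)_+\le2NH$, and likewise $\sum_i(\mu-z_i)_+\le2NH$. Since
$\sum_iz_i=0$, we get $|\mu|\le2H$ and $\sum_i|z_i|\le6NH$.

Consider the Hilbert space of random sequences with norm
$\|w\|_*^2=\frac1T\sum_{t<T}\E\|w^t\|^2$. A random vector is identified with a
constant sequence. Write $[\bm w]=\frac1N\sum_i\|w_i\|_*$ and $\Lambda=11H$. By
Lemma~\ref{lem:groth},
\begin{equation}\label{eq:groth}
 [L^+\bm w]\le\Lambda\max_i\|w_i\|_* .
\end{equation}

In this proof, $\tx^t$ denotes the proximal step of~\eqref{eq:dbp} applied to all
blocks. By Lemma~\ref{lem:prox}, $\|\tilde x_i-y_i\|_*\le\delta$, where
$\delta=\alpha G_0/\sigma$. Define
\[
 \bm U^t=L^+\Pi^{-1}(\x^t-\x^0),\qquad
 \vr^t=\E_t[\bm U^{t+1}]-\bm U^t=L^+(\tx^t-\bm y^t)-P\x^t .
\]
By~\eqref{eq:groth}, $[\bm U]$ and $[\bm U^T]$ are at most $\Lambda R/\pi$, and
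$[\vr]\le\Lambda\delta+R$. The vector $\bm M=\bm U^T-\sum_{t<T}\vr^t$ is a sum of
martingale differences. Therefore
\[
 \E\|M_i\|^2=\sum_{t<T}\E\big[\|U_i^{t+1}\|^2-\|U_i^t+r_i^t\|^2\big]
 \le\E\|U_i^T\|^2+2T\|U_i\|_*\|r_i\|_* .
\]
Taking square roots and averaging over $i$, the Cauchy--Schwarz inequality gives
$[\bm M]\le[\bm U^T]+\sqrt{2T[\bm U][\vr]}$. Now
$TP\hx^T=\bm M-\bm U^T+\sum_{t<T}L^+(\tx^t-\bm y^t)$. With
$\vartheta=\sqrt{\Lambda/(\pi T)}$, we obtain, for $\vartheta\le1$,
\begin{equation}\label{eq:dis}
 [P\hx^T]\le2R\vartheta^2+\sqrt{2R\vartheta^2(\Lambda\delta+R)}+\Lambda\delta
 \le4R\vartheta+2\Lambda\delta .
\end{equation}
The final bound also holds for $\vartheta>1$, since $[P\hx^T]\le R$.

The remaining step is as in~\cite{FN}. Convexity and double stochasticity give
$\sum_i\nu(y_i^t,x^\star)\le\sum_i\nu(x_i^t,x^\star)$. By Lemma~\ref{lem:prox},
\[
 \E[F(\bm y^t)]-f^\star\le\frac1\alpha\sum_i\E[V_i^t-V_i^{t+1}]
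 +\frac{\alpha NG_0^2}{2\sigma}.
\]
Averaging over $t$ bounds $\E[F(W\hx^T)]-f^\star$ by
$\sum_i\E[V_i^0]/(\alpha T)+\alpha NG_0^2/(2\sigma)$. By Lipschitz continuity and
double stochasticity,
$\frac1N\sum_i\E[f(\hat x_i^T)]\le\E[F(W\hx^T)]+2NG_0[P\hx^T]$. The claim follows
from~\eqref{eq:dis} and $H\ge1/3$.
\end{proof}

In the Euclidean case, $\sum_i\E[V_i^0]\le NR^2/(2\pi)$. With $\pi=p/B$ and
$\alpha=R/(G_0\sqrt{H\pi T})$, the error is then $O(NG_0R\sqrt{BH/(pT)})$. The last
theorem shows that no choice of stepsizes or block probabilities improves this
order. Let $\bar p=\frac1N\sum_ip_i$.

\begin{theorem}\label{thm:dbp_lower}
Fix any $W$ satisfying Assumption~\ref{as:graph}, any probabilities as in
Assumption~\ref{as:random}, any $G_0,R>0$, and any $T\ge N^2H/\pi$. There are a
set $X$ of diameter at most $2R$, a common initial point, and deterministic linear
costs satisfying Assumption~\ref{as:problem}, such that the Euclidean DBP Method
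satisfies
\[
 \frac1N\sum_{i=1}^N\E[f(x_i^t)]-f^\star\ge
 \frac{NG_0R}{128}\sqrt{\frac{BH}{\bar pT}}\qquad\text{for all }t\le T.
\]
This holds for all stepsizes $\alpha_i^t>0$ that do not depend on later draws.
They may be local, random, and chosen with knowledge of the problem.
\end{theorem}
Since $f$ is linear, the bound also applies to the running averages.
\begin{proof}
We construct a narrow cone in which each agent's cost is minimized at a point of
the base, while the sum is minimized only at the apex.

Let $A$ attain $H$, and let $\tau$ be the vector of hitting times of $A$ for the
chain $W^\top$. Then $(L^\top\tau)_i=1$ outside $A$, and
\begin{equation}\label{eq:tau}
 \sum_i\tau_i=NH,\qquad
 \sum_{i,j}w_{ji}(\tau_j-\tau_i)^2=2\ip{\tau}{L^\top\tau}=2NH .
\end{equation}
For $i\notin A$, let $k(i)=\lfloor\log_2\tau_i\rfloor$. The index $k$ will range
from $0$ to $\max_ik(i)$. Set $\delta=\frac1{16}\sqrt{B/(\bar pHT)}$. Since
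$\pi\le\bar p/B$, we have $\delta2^k\le\delta NH\le1/16$.

Choose a block $\ell$ with $\sum_i\pi_{i,\ell}\le N\bar p/B$. Let the other factors
of $X$ be $\{0\}$, and omit them from the notation. Take
\[
 X_\ell=\{(a,b):\ 0\le a\le R,\ \ 0\le b_k\le\delta2^ka\text{ for all }k\},
\]
which has diameter at most $2R$. All agents start at $(R,0)$. Match each
$i\notin A$ with a distinct $i'\in A$, and set
\[
 f_i(a,b)=\tfrac12G_0\big(\delta2^{k(i)}a-b_{k(i)}\big),\qquad
 f_{i'}(a,b)=\tfrac12G_0\,b_{k(i)} .
\]
Unmatched agents have zero cost. All costs are $G_0$-Lipschitz and nonnegative on
$X$. The terms in $b$ cancel in the sum, so $f^\star=0$ and
\begin{equation}\label{eq:slope}
 f(a,b)\ge\tfrac14G_0\delta NH\,a\qquad\text{on }X.
\end{equation}

Let $\chi$ equal $0$ up to $1/2$, equal $8(s-\frac12)^2$ on $[\frac12,\frac34]$,
equal $1-8(1-s)^2$ on $[\frac34,1]$, and equal $1$ afterwards. Then
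$0\le\chi'\le4$, and $\chi'$ is $16$-Lipschitz. Define
\[
 z_i=\Big(R,\ \big(\delta R2^k\chi(\tau_i/2^k)\big)_k\Big)\in X .
\]
For every agent, $f_i(z_i)=0$, so $z_i$ minimizes the linear function $f_i$ on $X$.
The projected gradient step of agent $i$ is therefore a nonexpansive map that fixes
$z_i$, whatever the stepsize. Let
$\Phi^t=\sum_i\pi_{i,\ell}^{-1}\|x_i^t-z_i\|^2$. By Lemma~\ref{lem:L},
\begin{equation}\label{eq:Phi}
 \E[\Phi^{t+1}-\Phi^t]\le\E\big[\|W\x^t-\vz\|^2-\|\x^t-\vz\|^2\big]
 \le2\,\E\ip{L^\top\vz}{\x^t}.
\end{equation}

To bound the right side, fix $i$ and $x_i=(a,b)\in X$, and let
$\psi(s)=\delta R\sum_kb_k2^k\chi(s/2^k)$. The derivative of the $k$-th term is
supported on $[2^{k-1},2^k]$, and $0\le b_k\le\delta R2^k$. Hence
$0\le\psi'(s)\le8\delta^2R^2s$ for $s\ge0$, and $\psi'$ is
$16\delta^2R^2$-Lipschitz. By Taylor's formula,
\[
 \ip{(L^\top\vz)_i}{x_i}=\psi(\tau_i)-\sum_jw_{ji}\psi(\tau_j)
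 \le\psi'(\tau_i)(L^\top\tau)_i+8\delta^2R^2\sum_jw_{ji}(\tau_j-\tau_i)^2 .
\]
The first term on the right is zero on $A$, and at most $8\delta^2R^2\tau_i$
elsewhere. By~\eqref{eq:tau}, the right side of~\eqref{eq:Phi} is thus at most
$48\delta^2R^2NH$.

Initially, $\|x_i^0-z_i\|^2\le\delta^2R^2\sum_{k:2^k<2\tau_i}4^k\le6\delta^2R^2\tau_i^2$.
So $\Phi^0\le6\delta^2R^2(NH)^2/\pi\le6\delta^2R^2NHT$. It follows that
$\E[\Phi^t]\le64\delta^2R^2NHT$ for $t\le T$. Let $a_i^t$ be the first coordinate
of $x_i^t$. By the Cauchy--Schwarz inequality,
\[
 \sum_i\E[R-a_i^t]\le\sqrt{\frac{N\bar p}B\,\E[\Phi^t]}\le\frac{NR}2 .
\]
Thus $\frac1N\sum_i\E[a_i^t]\ge R/2$, and~\eqref{eq:slope} gives the claim.
\end{proof}

\section{Conclusions}\label{sec:concl}
On a directed network with random awakenings and single-block broadcasts, the
number of blocks and the spectral gap need only affect a term of order $1/T$. The
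Integral Block Proximal Method achieves this in one loop, with local stepsizes and
without separate convexity. The DBP Method pays a factor of order $BH$ in
iterations, however it is tuned.

The results have some limits. The network-free residual concerns running averages,
and the agents must share three gains. For a single agent, as opposed to the mean,
the $1/T$ term is larger by a factor of at most $\sqrt N$. Finally,
Theorem~\ref{thm:minimax} is a worst case over directed networks, for
zero-respecting methods with random blocks. It leaves room for a smaller $1/T$ term
on particular networks, such as undirected ones, or with scheduled blocks.

\end{document}
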